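# Structured compressive sensing at the optimal sampling rate via LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing (CS) recovers sparse vectors from few linear measurements. Dai, Milenkovic and Pham proposed sensing matrices whose columns are codewords of a low-density parity-check (LDPC) code, with $O(K^2\log N)$ measurements for $K$-sparse vectors of length $N$. We reduce this number to $O(K\log(eN/K))$, which is optimal for the restricted isometry property among all matrices. Our codes have row weight three, column weight at most four and dimension $2\lceil\log_2N\rceil$, and the columns are the encodings of an explicit set of messages. When every codeword of the code is used as a column, $O(K\log K\log N)$ measurements suffice. With a code of larger dimension, we keep the optimal isometry bound and recover every $K$-sparse real vector from $O(K\log N)$ measurements in time polynomial in $K\log N$.

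**Keywords:** Compressive sensing, coherence, Low-Density Parity-Check codes, restricted isometry constants, Sidon sets, sublinear reconstruction.

## 1. Introduction

In compressive sensing, a vector $\mathbf x\in\mathbb R^N$ with at most $K$ non-zero entries is observed through $\mathbf y=\mathbf\Phi\mathbf x$, where $\mathbf\Phi$ has $m\ll N$ rows. Linear programming and several greedy methods recover $\mathbf x$ when $\mathbf\Phi$ has the restricted isometry property (RIP). Bernoulli matrices have this property for $m=O(K\log(eN/K))$, and no matrix does better [2]. However, they are expensive to store, and the standard decoders inspect all $N$ columns.

Dai, Milenkovic and Pham [1] suggested taking the columns from an LDPC code. Their main result, [1, Proposition 1], asserts that a row-regular code of length $m\ge cK^2\log N$ yields coherence below $1/(2K)$, and hence the RIP of order $K$. They also proposed sublinear decoders based on belief propagation (BP), supported by simulations. Wadayama [3] obtained the same order of $m$ for dense random linear codes.

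We address two questions left by this work. The first is whether LDPC matrices can match the sampling rate of Bernoulli matrices. Proposition 1 shows that they can: a single matrix, drawn from a code with checks of weight three, satisfies
$$\delta_K\le C\sqrt{K\log(eN/K)/m}$$
for all $K$ with $K\log(eN/K)\le m$. The case $K=2$ is already the coherence bound sought in [1]. The second question is whether such a matrix can have a provably correct sublinear decoder. Proposition 2 gives one for $m=O(K\log N)$.

The closest earlier results are the following. The matrix of all codewords of a dense random linear code is a subsampled Hadamard matrix. For it, Haviv and Regev [4] proved the RIP with $O(K\log^2K\log N)$ rows, and Burstein, Iosevich and Krause [5] recently reached $O(K\log K\log(eN/K))$. The factor $\log K$ is necessary in that model over a wide range of $K$ [6]. Jung, Kueng and Mixon [7] showed that $O(K\log N)$ independent rows with four-wise independent entries give the null space property, which is weaker than the RIP. None of these constructions provides sparse parity checks. Mosheiff et al. [8] transfer local properties of random linear codes to LDPC codes, but their row weight grows with the number of codewords involved. Sublinear decoders that work for all signals are known for sparse matrices [9] and for structured sets of Hadamard rows [10], without the RIP.

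Our main tool is a construction that turns a linear-size circuit into an LDPC code whose coordinates fall into boundedly many conditionally independent families. It hides each wire behind a random mask, an idea familiar from cryptography [11]. Here the masks are themselves coordinates of the code, and two circuits supply them to each other. We also use small-bias distributions [12], the fourth-moment condition of [7], and the entropic descent method of [5]. The decoder combines the two-layer hashing of [9], the clustering algorithm of [13] and the update rule of [14]. What is new there is that its measurements are placed inside a code matrix with the optimal RIP bound.

Section 2 fixes the notation. Section 3 describes the codes and proves the main result. Section 4 treats reconstruction, and Section 5 concludes. An auxiliary estimate is proved in the Appendix.

## 2. Compressive Sensing, Coherence and Restricted Isometry

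Logarithms are natural unless a base is shown, and $[M]=\{1,\dots,M\}$. The letter $C$ denotes constants whose value may change.

**Definition 1.** The coherence $\mu(\mathbf\Phi)$ of a matrix with unit columns is the largest absolute inner product of two distinct columns. The RIP constant $\delta_K(\mathbf\Phi)$ is the supremum of $\big|\|\mathbf\Phi\mathbf x\|_2^2-1\big|$ over all $K$-sparse unit vectors $\mathbf x$.

A binary linear code of length $m$ and dimension $s$ has an encoder $v\mapsto(a_1\cdot v,\dots,a_m\cdot v)$, with $a_i\in\mathbb F_2^s$. We call $a_i$ the *label* of coordinate $i$. Write $\chi_a(v)=(-1)^{a\cdot v}$. A set of messages $\Lambda\subseteq\mathbb F_2^s$ defines the sensing matrix
$$\mathbf\Phi_\Lambda=m^{-1/2}\big(\chi_{a_i}(v)\big)_{i\in[m],\,v\in\Lambda}.$$
We write $\mathbf\Phi_{\rm all}$ when $\Lambda=\mathbb F_2^s$. The scheme of [1] uses the non-zero messages, and allows columns to be left out. The inequality $\mu(\mathbf\Phi_{\rm all})<\epsilon$ says that all relative distances of the code lie strictly between $(1-\epsilon)/2$ and $(1+\epsilon)/2$.

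**Definition 2.** A random vector $z\in\mathbb F_2^s$ is *$\eta$-biased* if $|\mathbb E\chi_z(v)|\le\eta$ for all $v\ne0$. A multiset is $\eta$-biased if a uniform element of it is.

Biases multiply when independent vectors are added.

**Definition 3.** A set $\Lambda\subseteq\mathbb F_2^s$ is a *Sidon set* if four of its elements sum to zero only when they form two equal pairs.

The classical example is $\{(u,u^3):u\in\mathbb F_{2^n}\}\subset\mathbb F_2^{2n}$. Indeed, if $u_1+u_2=c\neq0$, then $u_1^3+u_2^3=c^3+cu_1u_2$. The sum of the two points therefore determines $u_1+u_2$ and $u_1u_2$, and hence $\{u_1,u_2\}$.

## 3. Compressive Sensing Using Masked LDPC Codes

### 3.1 Sensing Matrix Construction

We start from the following result of Spielman [15].

**Theorem 1.** *There is $c_0>0$ such that, for every $s$, some binary linear code of dimension $s$ and length $O(s)$ has an encoder with $O(s)$ additions and a polynomial-time decoder correcting a fraction $c_0$ of errors.*

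**Lemma 1.** *If $r$ is sufficiently large, there is an $r^{-1/5}$-biased multiset $A$ in $\mathbb F_2^s$ whose elements can all be computed from the unit vectors with a total of $O(s\sqrt r\log r)$ additions.*

**Proof of Lemma 1:** Take the labels of the code in Theorem 1, together with equally many zero vectors. For $v\ne0$, the mean of $\chi_a(v)$ over this multiset lies in $[0,1-c_0]$. A sum of $\lceil c_0^{-1}\log r\rceil$ independent elements is therefore $1/r$-biased.

Let $A$ consist of $\lceil s\sqrt r\rceil$ independent such sums. By Hoeffding's inequality, its bias exceeds $1/r+2r^{-1/4}$ with probability at most $2^{s+1}e^{-2s}<1$. ∎

The ensemble below has an integer parameter $\nu\ge1$, and constants in this section may depend on $\nu$. Put
$$r=m/s,\qquad M=\lfloor m/(5000\nu)\rfloor .$$
Fix $A$ as in Lemma 1. We take $r$ so large that $M\ge\max(s,10)$ and $A$ costs at most $M$ additions.

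The ensemble also accepts a fixed list of *offsets* $o_p\in\mathbb F_2^s$ with *tags* $\tau_p\in[M]$. We require that each tag occur at most $\nu$ times and that $\sum_p(\mathrm{wt}(o_p)+1)\le M$. Offsets are needed only in Section 4. Until then one may take $\nu=1$ and the empty list, so that all constants are absolute.

**Ensemble M:** The parity-check matrix $\mathbf H$ is built in four steps.

*Step 1: two circuits.* For $b\in\{1,2\}$, circuit $b$ has $s$ inputs, carrying the unit vectors. It computes $A$, then each offset, and then the *masks* $z^b_1,\dots,z^b_M$. An offset is computed by forming $e_1+e_1=0$ and adding unit vectors. Each mask is a sum of $40$ independent uniform elements of $A$, so it is $\eta$-biased with
$$\eta=r^{-8}.$$
Let $\omega_b$ denote the random choices of circuit $b$, with $\omega_1$ and $\omega_2$ independent, and put $\bar b=3-b$. Each circuit has a non-random number $G\le41M$ of two-input addition gates.

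Give every input and every gate a *wire*. If a value is used $k$ times as an operand, attach to its wire a path of $k$ *copy wires*, one for each use. There are $s+3G\le124M$ wires per circuit. They satisfy $3G$ *equations*: each copy equals its predecessor, and each gate equals the sum of two copies. A wire lies in at most three equations and shares an equation with at most four other wires.

*Step 2: assigning masks.* Give each wire $w$ an index $\pi(w)\in[M]$. The $k$-th input gets index $k$, and the last gate of the offset $o_p$ gets index $\tau_p$. No two of these wires share an equation.

Assign the remaining indices greedily, so that wires in a common equation get different indices and no index is used more than $250\nu$ times in one circuit. This is possible because fewer than $M/2$ indices are ever full and at most four others are forbidden. On circuit $b$, the assignment depends only on $\omega_b$.

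*Step 3: coordinates.* The code has one coordinate $y_w$ for each wire. It also has $2k-3$ auxiliary coordinates for each equation with $k\in\{2,3\}$ wires. This accounts for at most $248M+10G\le658M$ coordinates.

Divide the remaining coordinates as evenly as possible into $M$ *chains*, whose lengths lie between $4000\nu$ and $10000\nu$. On each chain, impose the checks that any three consecutive coordinates sum to zero. Chain $i$ then has the form
$$Z_i^1,\ Z_i^2,\ Z_i^1+Z_i^2,\ Z_i^1,\ Z_i^2,\ Z_i^1+Z_i^2,\ \dots$$
for two bits $Z_i^1,Z_i^2$.

*Step 4: the remaining checks.* Every occurrence below of $Z_i^1$, $Z_i^2$ or $(Z_i^1+Z_i^2)$ uses a fresh coordinate of chain $i$. Each is needed at most $750\nu+1$ times, so the chains are long enough.

- If $w,w'$ are the $k$-th inputs of the two circuits, impose $y_w+y_{w'}+(Z_k^1+Z_k^2)=0$.
- If $w$ is the last gate of the mask $z_i^b$, impose $y_w+Z^{\bar b}_{\pi(w)}+Z_i^b=0$.
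- For an equation of circuit $b$ with wires $w_1,\dots,w_k$, impose
$$y_{w_1}+\dots+y_{w_k}+Z^{\bar b}_{\pi(w_k)}+\dots+Z^{\bar b}_{\pi(w_1)}=0.\tag{1}$$
Split (1) into $2k-2$ checks of weight three. To do so, let the auxiliary coordinates be the partial sums of its first $2,3,\dots,2k-2$ terms, in the order written.

Our main result describes the sensing matrices of this ensemble.

**Proposition 1.** *Let $m\ge Cs$. Every matrix $\mathbf H$ of Ensemble M is an $(m-s)\times m$ matrix of full rank, with all row weights equal to three and all column weights at most four. Its code has an encoder with $O(m)$ additions, for which the following hold.*

*(a) For every $\epsilon>0$, one has $\mu(\mathbf\Phi_{\rm all})<\epsilon$ with probability at least $1-C2^se^{-\epsilon^2m/C}$.*

*(b) Let $\Lambda\subseteq\mathbb F_2^s$ be a fixed Sidon set of size $N\ge2$, with $s^2\le m\log_2N$. With probability at least $1-1/N$,*
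$$\delta_K(\mathbf\Phi_\Lambda)\le C\sqrt{\frac{K\log(eN/K)}{m}}\tag{2}$$
*for all $K\le N$ such that $K\log(eN/K)\le m$.*

*(c) Let $0<\delta<1$, $K\le2^s$ and $m\ge C\delta^{-4}Ks\log(2K/\delta)$. Then $\delta_K(\mathbf\Phi_{\rm all})\le\delta$ with probability at least $1-2^{-s}$.*

**Remark 1.** Given $N\ge2$, take $s=2\lceil\log_2N\rceil$ and any $N$ points of the form $(u,u^3)$. Part (b) gives $\delta_K\le\delta$ with $m=O(\delta^{-2}K\log(eN/K))$. For a fixed small $\delta$ and $K\ge2$, every matrix needs this many rows, up to a constant factor [2]. The row weight is optimal as well. A code with checks of weight at most two is spanned by words with disjoint supports, so its minimum distance is at most $m/s$.

**Remark 2.** Part (a) with $\epsilon=1/(2K)$ gives the distance bounds of [1, Proposition 1] for $m\ge cK^2s$. That proposition is stated for the uniform distribution on matrices with a fixed row weight $w_r$, and some change of distribution is necessary.

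To see this, let $V$ count the zero columns of such a uniform matrix. Then $\mathbb EV=m(1-w_r/m)^{m-s}\ge(1-o(1))e^{-w_r}m$. The events that two given columns vanish are negatively correlated, so $\operatorname{Var}V\le\mathbb EV$. With probability tending to one, $V>0$, and the code contains a word of weight one. Ensemble M is a different distribution on the same set of matrices, for $w_r=3$.

### 3.2 Conditional Independence and the RIP

The proof of Proposition 1 rests on two lemmas. The first records what the masks achieve.

**Lemma 2.** *The assertions of Proposition 1 about $\mathbf H$ and the cost of encoding hold. For each offset, some coordinate has label $o_p+z^2_{\tau_p}$. Moreover, the coordinates can be partitioned into at most $C_0=C_0(\nu)$ classes, each of type $1$ or $2$, with the following property. The classes of type $b$ are determined by $\omega_b$, and given $\omega_b$, the labels within each of them are independent and $\eta$-biased.*

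**Proof of Lemma 2:** Every check involves three distinct coordinates. A wire coordinate lies in at most three checks, an auxiliary coordinate in two, and a chain coordinate in at most four.

Suppose there are $m_1$ chain coordinates and $m_2$ auxiliary ones. Then $m=m_1+m_2+2s+6G$, and the number of checks is
$$(m_1-2M)+s+2M+(m_2+6G)=m-s.$$

For a wire $w$ of circuit $b$, substitute $W_w=y_w+Z^{\bar b}_{\pi(w)}$. The checks (1) say that the bits $W_w$ obey the circuit equations. The other checks of Step 4 say that both circuits have the same input $v\in\mathbb F_2^s$, and that $Z_i^b=z_i^b\cdot v$. Codewords thus correspond bijectively to messages $v$. It follows that $\mathbf H$ has full rank, and that evaluating the circuits gives an encoder with $O(m)$ additions.

If a wire $w$ of circuit $b$ carries the vector $a$, then $y_w$ has label $a+z^{\bar b}_{\pi(w)}$. This proves the claim about offsets.

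Give type $b$ to the wire coordinates and auxiliary coordinates of circuit $b$. Give type $1$ to the chain coordinates holding $Z_i^2$ or $Z_i^1+Z_i^2$, and type $2$ to those holding $Z_i^1$. Every label of type $b$ has the form
$$a+\sum_{i\in I}z_i^{\bar b},\qquad 1\le|I|\le3,$$
where $a$ and $I$ are determined by $\omega_b$. For a partial sum of (1), the set $I$ is non-empty because it contains $\pi(w_1)$. This uses the order of the terms and the distinctness of the indices.

Each $i$ lies in $O(\nu)$ of the sets $I$. Greedy colouring therefore splits the coordinates of type $b$ into $O(\nu)$ classes, within each of which the sets $I$ are disjoint. The masks $z_i^{\bar b}$ are independent of one another and of $\omega_b$, and the claim follows. ∎

The second lemma treats one class at a time. For $1\le K\le N$, put
$$D=K\log(eN/K),\qquad T=\{\mathbf x\in\mathbb R^N:\|\mathbf x\|_2\le1,\ \|\mathbf x\|_1\le\sqrt K\}.$$
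The set $T$ contains all $K$-sparse unit vectors, and $D\ge\max(K,\log(eN))$.

**Lemma 3.** *Let $N\ge2$, $\zeta\ge1$ and $m'\le m$, and let $X_1,\dots,X_{m'}$ be independent random vectors in $\{\pm1\}^N$. Put*
$$\mathrm{dev}=\sup_{\mathbf x}\Big|\sum_i\big(\langle X_i,\mathbf x\rangle^2-\mathbb E\langle X_i,\mathbf x\rangle^2\big)\Big|,$$
*where $\mathbf x$ ranges over the $K$-sparse unit vectors. Each of the following conclusions holds with probability at least $1-N^{-\zeta}$.*

*(i) If $D\le m$ and $\mathbb E\langle X_i,\mathbf x\rangle^4\le L_0$ for all $i$ and all $\mathbf x\in T$, then $\mathrm{dev}\le C(L_0,\zeta)\sqrt{mD}$.*

*(ii) If $0<\gamma\le1/100$, $m\ge C(\zeta)\gamma^{-4}K\log(eN)\log(K/\gamma)$, and $\mathbb E\langle X_i,\mathbf x\rangle^2\le2$ for all $i$ and all $\mathbf x\in T$, then $\mathrm{dev}\le C\gamma m$.*

The proof adapts the method of [5], and part (ii) is essentially their estimate. We give it in the Appendix because our rows are neither identically distributed nor exactly isotropic.

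**Proof of Proposition 1:** Throughout, a class of type $b$ is treated conditionally on $\omega_b$. We then add the errors and the failure probabilities over the classes.

(a) We may assume $\epsilon^2m\ge4s$, since otherwise the probability bound is vacuous. Then $\eta\le\epsilon/2$. Fix $v\ne0$. By Hoeffding's inequality, the sum of $\chi_{a_i}(v)$ over a class differs from its conditional mean by less than $\epsilon m/(2C_0)$, except with probability $2e^{-\epsilon^2m/(8C_0^2)}$. The absolute values of the conditional means add up to at most $\eta m$. A union bound over $v$ and the classes proves (a).

(b) Put $n=\log_2N$ and $\rho=m/n\ge1$. The assumption on $s$ gives $\eta=(s/m)^8\le\rho^{-4}$.

Fix $K$ with $D\le m$. We claim that $K\le C\rho^2$. If $K\le\sqrt N$, then $K\le2m/\log N\le3\rho$. Otherwise $n^2\le C\sqrt N\le Cm$, and so $K\le m\le C\rho^2$.

Let $a$ be $\eta$-biased and $X=(\chi_a(v))_{v\in\Lambda}$. Expand the moments of $\langle X,\mathbf x\rangle$, and separate the terms whose messages sum to zero. For $\mathbf x\in T$, the Sidon property gives
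$$\mathbb E\langle X,\mathbf x\rangle^4\le3\|\mathbf x\|_2^4+\eta\|\mathbf x\|_1^4\le3+\eta K^2\le C.$$
For any set $\Lambda$, one also has
$$\big|\mathbb E\langle X,\mathbf x\rangle^2-\|\mathbf x\|_2^2\big|\le\eta K.\tag{3}$$
Here $\eta K\le C\rho^{-2}\le C\sqrt{D/m}$.

Apply Lemma 3(i) to every class and every admissible $K$, with a constant $\zeta$ such that $C_0N^{1-\zeta}\le1/N$ for all $N\ge2$. Summing over the classes and dividing by $m$ gives (2).

(c) The assumption gives $r\ge2K/\delta$, so $\eta K\le\delta/2$. By (3), Lemma 3(ii) applies to every class, with $N=2^s$. Take $\zeta$ as in part (b), and let $\gamma$ be a sufficiently small constant multiple of $\delta$. ∎

## 4. Algorithms

We now use the offsets to add a sublinear decoder without weakening (2). Running times count bit operations, together with exact arithmetic operations and comparisons on real numbers.

**Proposition 2.** *For every integer $d\ge2$ there is a constant $C_d$ with the following property. Let $2\le K\le N$ and $m\ge C_dK\log N$. There are a code of length $m$ and dimension $s\le C_dK^{1/d}\log N$, with row weight three and column weight at most four, and a set $\Lambda$ of $N$ messages, such that:*

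*(a) $\mu(\mathbf\Phi_{\rm all})\le C_d\sqrt{s/m}$;*

*(b) $\delta_k(\mathbf\Phi_\Lambda)\le C_d\sqrt{k\log(eN/k)/m}$ for all $k\le N$ with $k\log(eN/k)\le m$;*

*(c) a deterministic algorithm recovers every $K$-sparse $\mathbf x\in\mathbb R^N$ from $\mathbf\Phi_\Lambda\mathbf x$, with time and storage at most $C_d(K\log N)^{O(1)}$.*

We first describe $O(K\log N)$ subsets of the columns, called buckets. We then show that signed sums over the buckets determine $\mathbf x$ quickly, whatever the signs are. Finally, we extract such sums from $\mathbf\Phi_\Lambda\mathbf x$.

### 4.1 Two-Layer Hashing

The construction in this subsection follows [9]. Put $n=\lceil\log_2N\rceil$, and index the columns by a set $U\subseteq\{0,1\}^n$, say the first $N$ strings. Let $\epsilon$ be a sufficiently small absolute constant. In expressions of the form $O(\epsilon\,\cdot)$, the implied constants do not depend on $\epsilon$.

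Call maps $f_1,\dots,f_L$ from a set $V$ to $[Q]$ *expanding* if
$$\sum_i|f_i(S)|\ge(1-\epsilon)L|S|\qquad\text{whenever }|S|\le4K.$$
In that case, there are at most $2\epsilon L|S|$ pairs $(u,i)\in S\times[L]$ for which $f_i(u)$ is shared with another element of $S$.

Expanding maps exist if
$$Q/(4K)\ge2^{2/\epsilon}\quad\text{and}\quad(Q/(4K))^{\epsilon L/2}\ge3|V|.\tag{4}$$
Indeed, let the vectors $(f_i(u))_{i\le L}$, $u\in V$, be uniform and $4K$-wise independent. Expose the values on a set of size $k$ one at a time. More than $\epsilon Lk$ of them repeat an earlier value of the same map with probability at most $2^{Lk}(4K/Q)^{\epsilon Lk}\le(3|V|)^{-k}$. The union bound over all sets is at most $1/2$.

Put $\kappa=\lceil2\log_2(4K)+2/\epsilon\rceil$. Choose $t\ge12n/(\epsilon\kappa)$, larger than a suitable constant, with $t\kappa=O(n)$. We fix three objects.

- Expanding maps $g_1,\dots,g_t:U\to\{0,1\}^\kappa$. By (4), they can be taken to be the blocks of a polynomial of degree less than $4K$ over $\mathbb F_{2^{t\kappa}}$.
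- A $\Delta$-regular graph on $[t]$, with $\Delta$ constant, whose non-trivial eigenvalues are at most $\epsilon\Delta$ in modulus [16]. We write $j\sim j'$ for adjacency.
- The code of Theorem 1 with dimension $t\kappa$. The encoding of $u$, padded with zeros, is cut into nearly equal blocks $E_1(u),\dots,E_t(u)$.

Define the *symbol*
$$\sigma_j(u)=\big(g_j(u),\ (g_{j'}(u))_{j'\sim j},\ E_j(u)\big).$$
Its three parts are its *name*, its *pointers* and its *block*. All symbols lie in a set $\Sigma$ of size $2^{O(\kappa)}=K^{O(1)}$.

By (4), there are expanding maps $p_1,\dots,p_\ell:\Sigma\to[Q]$ with $Q=O(K)$ and $\ell=O(\kappa)$. We store them as tables. The *buckets* are
$$B(j,i,\beta)=\{u\in U:p_i(\sigma_j(u))=\beta\},\qquad (j,i,\beta)\in[t]\times[\ell]\times[Q].$$
Each $u$ lies in $L=t\ell=O(n)$ buckets, and there are $LQ=O(Kn)$ buckets in all.

A set $S$ with $|S|\le4K$ meets at least $(1-\epsilon)^2L|S|$ buckets. Consequently,
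$$\text{at least }(1-4\epsilon)L|S|\text{ buckets contain exactly one element of }S.\tag{5}$$

### 4.2 Reconstruction from Signed Bucket Sums

In a graph, let $\mathrm{vol}(W)$ be the sum of the degrees of the vertices in $W$. The set $W$ is an *$\epsilon'$-spectral cluster* if two conditions hold. First, at most $\epsilon'\mathrm{vol}(W)$ edges leave $W$. Second, every $W_0\subseteq W$ with $\mathrm{vol}(W_0)=\theta\,\mathrm{vol}(W)$ sends at least $(\theta(1-\theta)-\epsilon')\mathrm{vol}(W)$ edges to $W\setminus W_0$. Larsen, Nelson, Nguyen and Thorup [13] proved the following.

**Theorem 2.** *For every sufficiently small $\epsilon'$, a polynomial-time algorithm finds disjoint vertex sets in a given graph such that every $\epsilon'$-spectral cluster $W$ satisfies $\mathrm{vol}(W\triangle W')=O(\epsilon')\mathrm{vol}(W)$ for one of these sets $W'$.*

Suppose we know the sums $Y_B(\mathbf x)=\sum_{u\in B}\xi_B(u)x_u$ for all buckets $B$, where the signs $\xi_B(u)\in\{\pm1\}$ can be evaluated in time $(Kn)^{O(1)}$.

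---

**Algorithm 1: Reconstruction from Signed Bucket Sums**

**Input:** the sums $Y_B(\mathbf x)$.

**Initialization:** $\hat{\mathbf x}=\mathbf 0$.

**Iteration:** While $\Omega=\{B:Y_B(\mathbf x-\hat{\mathbf x})\ne0\}$ is non-empty:

1. For each $j$, list the symbols $\sigma\in\Sigma$ such that $B(j,i,p_i(\sigma))\in\Omega$ for more than half of the indices $i$. Delete all symbols whose name occurs more than once in this list.
2. Form a graph on the surviving pairs $(j,\sigma)$. Join $(j,\sigma)$ to $(j',\sigma')$ if $j\sim j'$ and the corresponding pointer of each symbol equals the name of the other.
3. Apply Theorem 2. From each resulting set, discard the vertices of degree below $\Delta/2$. For each $j$, read the block of one remaining vertex with index $j$, or an arbitrary block if there is none. Decode these blocks to obtain a candidate $u$.
4. Find a candidate $u\in U$ and a number $\alpha\ne0$ such that $Y_B(\mathbf x-\hat{\mathbf x})=\xi_B(u)\alpha$ for at least $3L/4$ of the buckets containing $u$. Add $\alpha$ to $\hat x_u$.

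**Output:** the non-zero entries of $\hat{\mathbf x}$.

---

**Lemma 4.** *Algorithm 1 recovers every $K$-sparse $\mathbf x$ in at most $2K$ iterations and in time $(Kn)^{O(1)}$.*

**Proof of Lemma 4:** Let $S$ be the support of $\mathbf x-\hat{\mathbf x}$, and suppose that $k=|S|$ satisfies $1\le k\le2K$. We first show that Step 4 succeeds. Every bucket in $\Omega$ meets $S$, and every bucket that meets $S$ in exactly one element belongs to $\Omega$.

Call $(u,j)\in S\times[t]$ *good* if $\sigma_j(u)$ is listed and survives Step 1. A pair that is not good falls into one of three cases.

- Another element of $S$ has the same value of $g_j$. There are at most $2\epsilon kt$ such pairs.
- The first case fails, and for at least half of the indices $i$ the value $p_i(\sigma_j(u))$ is shared with another symbol of $\sigma_j(S)$. By expansion, there are at most $4\epsilon k$ such pairs for each $j$.
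- The first case fails, and a listed symbol outside $\sigma_j(S)$ has the name $g_j(u)$.

To bound the last case, put $k_j=|\sigma_j(S)|$, and take any $f\le k$ listed symbols outside $\sigma_j(S)$. Expansion, applied to their union with $\sigma_j(S)$, gives
$$(1-\epsilon)\ell(k_j+f)\le\ell k_j+\ell f/2.$$
Hence $f\le4\epsilon k<k$. So there are at most $4\epsilon k$ such symbols in total, and at most $4\epsilon k$ pairs in the last case for each $j$.

In all, at most $10\epsilon kt$ pairs are not good. At least two thirds of the elements of $S$ are therefore good for all but at most $30\epsilon t$ indices. By (5), all but at most $16\epsilon k$ elements of $S$ are alone in at least $3L/4$ of their buckets. Fix $u\in S$ with both properties.

Let $W=\{(j,\sigma_j(u)):(u,j)\text{ is good}\}$. Surviving names are unique for each $j$, so all degrees in Step 2 are at most $\Delta$. The set $W$ induces a copy of the fixed graph restricted to the good indices. Every edge leaving $W$ leads to one of the other indices, so at most $30\epsilon\Delta t$ edges leave $W$.

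For $W_0\subseteq W$, we have $\mathrm{vol}(W_0)=\Delta|W_0|-O(\epsilon\Delta t)$. By the expander mixing lemma, the number of edges from $W_0$ to $W\setminus W_0$ is at least
$$\Delta|W_0|\,|W\setminus W_0|/t-\epsilon\Delta t.$$
Thus $W$ is an $\epsilon'$-spectral cluster with $\epsilon'=O(\epsilon)$, and this is the value of $\epsilon'$ used in Step 3.

Only $O(\epsilon t)$ vertices of $W$ have degree below $\Delta/2$. By Theorem 2, one of the pruned sets in Step 3 differs from $W$ in $O(\epsilon t)$ vertices. Its blocks agree with the encoding of $u$ outside a fraction $O(\epsilon)\le c_0$ of the positions. Hence $u$ is a candidate, and it passes Step 4 with $\alpha=x_u-\hat x_u$.

Any update accepted in Step 4 decreases $|\Omega|$ by at least $L/2$. Initially $|\Omega|\le KL$, so there are at most $2K$ updates. After an update, the new support has size $k'\le2K+1$, and (5) gives $(1-4\epsilon)Lk'\le|\Omega|\le KL$. Thus $k'\le2K$, and the argument can be repeated. When $\Omega$ is empty, (5) forces $\hat{\mathbf x}=\mathbf x$. Each step takes time $(Kn)^{O(1)}$. ∎

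### 4.3 Bucket Sums from Code Coordinates

**Proof of Proposition 2:** Put $q=\lceil Q^{1/d}\rceil$, and represent the elements of $[Q]$ by $d$ digits in base $q$. Let the message $\iota(u)$ consist of $(u,u^3)\in\mathbb F_2^{2n}$, followed by one bit for each quadruple $(j,i,l,c)$. This bit equals one exactly when the $l$-th digit of $p_i(\sigma_j(u))$ is $c$. The message length is
$$s=2n+Ldq=O_d(K^{1/d}n).$$
The set $\Lambda=\iota(U)$ is a Sidon set, because of its first $2n$ bits.

For each bucket $B$ there are unit vectors $e_{B,1},\dots,e_{B,d}$ such that $u\in B$ if and only if $e_{B,l}\cdot\iota(u)=1$ for every $l$. Use Ensemble M with $\nu=2^d$ and the offsets
$$o_{B,I}=\sum_{l\in I}e_{B,l},\qquad I\subseteq[d].$$
The tag of $o_{B,I}$ is the serial number of $B$. If $C_d$ is large, then $LQ2^d(d+1)\le M$ and $m/s$ is large enough for the ensemble. Since $d\ge2$, we also have $s^2\le m\log_2N$. By Proposition 1, assertions (a) and (b) hold together with positive probability. Fix a code for which they hold.

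By Lemma 2, each bucket $B$ has a mask $z_B$ such that all $2^d$ vectors $z_B+o_{B,I}$ are labels of the code. For $v=\iota(u)$,
$$2^{-d}\sum_{I\subseteq[d]}(-1)^{|I|}\chi_{z_B+o_{B,I}}(v)=\chi_{z_B}(v)\prod_{l=1}^d\frac{1-\chi_{e_{B,l}}(v)}2=\chi_{z_B}(v)\,\mathbf 1_{\{u\in B\}}.$$
A fixed linear combination of $2^d$ entries of $\mathbf\Phi_\Lambda\mathbf x$ therefore equals $Y_B(\mathbf x)$, with the signs $\xi_B(u)=\chi_{z_B}(\iota(u))$. Store the $LQ$ masks $z_B$, and apply Lemma 4. ∎

## 5. Conclusions

Requiring the columns of a sensing matrix to satisfy parity checks of weight three costs only a constant factor in the number of measurements. This lowers the bound $O(K^2\log N)$ of [1] to the optimal $O(K\log(eN/K))$. With $O(K\log N)$ measurements, the same isometry bound is compatible with sublinear reconstruction of every $K$-sparse vector.

The constants are large, and we have not tried to reduce them. The fast decoder assumes noiseless measurements, uses a code of larger dimension, and takes time polynomial rather than linear in $\log N$. We make no claim about the BP decoders of [1].

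## Appendix: Proof of Lemma 3

The following deterministic lemma is a form of the entropic descent of [5], in which one potential pays for the corrections at all scales.

**Lemma 5.** *There is a map $F:\mathbb R^N\to T$ with the following property. Let $X_1,\dots,X_{m'}\in\{\pm1\}^N$, let $\lambda_j=2^j\lambda_0>0$ for $0\le j\le J$, and let $\mathbf x\in T$. For $k\in\mathbb Z^{m'}$, write $F_j(k)=F(\lambda_j\sum_lk_lX_l)$. Then there are $k^{(0)},\dots,k^{(J)}\in\mathbb Z^{m'}$ such that*
$$\sum_j\lambda_j^2\|k^{(j)}\|_1\le16D,\qquad|\langle X_i,\mathbf x-F_j(k^{(j)})\rangle|\le\lambda_j\quad\text{for all }i,j.$$

**Proof of Lemma 5:** Put $\beta=\sqrt K/N$ and
$$\Psi(\mathbf x)=2\sqrt K\sum_v\int_0^{|x_v|}\log(1+t/\beta)\,dt.$$
Since $1+t/\beta\le(1+N/K)(1+\sqrt Kt)$, on $T$ we have
$$0\le\Psi\le2K(\log(1+N/K)+1)\le4D.$$
The Hessian form of $\Psi$ is $2\sqrt K\sum_vh_v^2/(|x_v|+\beta)$. By the Cauchy–Schwarz inequality, it is at least $\|h\|_1^2$ on $T$.

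Let $F(\theta)$ maximize $\langle\theta,\cdot\rangle-\Psi$ over $T$, and let $\Psi^*(\theta)$ be the maximum. By strong convexity, the objective at $\mathbf x'\in T$ is at most $\Psi^*(\theta)-\frac12\|\mathbf x'-F(\theta)\|_1^2$. Therefore
$$\Psi^*(\theta+h)\le\Psi^*(\theta)+\langle h,F(\theta)\rangle+\tfrac12\|h\|_\infty^2.\tag{6}$$
The potential $\Psi^*(\theta)-\langle\theta,\mathbf x\rangle+\Psi(\mathbf x)$ is non-negative, and it is at most $4D$ at $\theta=0$.

Start from $\theta=0$, and process $j=J,\dots,0$. At level $j$, as long as some $i$ satisfies $|\langle X_i,\mathbf x-F(\theta)\rangle|>\lambda_j$, add $\pm\lambda_jX_i$ to $\theta$, with the sign of this inner product. By (6), the potential drops by at least $\lambda_j^2/2$. If level $j$ takes $n_j$ steps, it follows that $\sum_jn_j\lambda_j^2\le8D$.

At the end of level $j$, we have $\theta=\lambda_j\sum_lk_l^{(j)}X_l$ for an integer vector satisfying $\lambda_j\|k^{(j)}\|_1\le\sum_{l\ge j}n_l\lambda_l$. Hence
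$$\sum_j\lambda_j^2\|k^{(j)}\|_1\le2\sum_ln_l\lambda_l^2\le16D.\qquad∎$$

We shall also use the estimate
$$\sum_{k\in\mathbb Z^{m'}}\beta^{\|k\|_1}=\Big(\frac{1+\beta}{1-\beta}\Big)^{m'}\le e^{4\beta m'},\qquad0<\beta\le\tfrac12.\tag{7}$$

**Proof of Lemma 3(i):** Put $\lambda_0=(m/D)^{1/4}\ge1$ and $f_i=\langle X_i,\mathbf x\rangle$. We first show that, with probability at least $1-N^{-\zeta}/2$,
$$\sum_if_i^2\,\mathbf 1_{\{|f_i|>2\lambda_0\}}\le C\sqrt{mD}\qquad\text{for all }\mathbf x\in T.\tag{8}$$
Since $|f_i|\le\sqrt K$, we may assume $\lambda_0\le\sqrt K$. We use the levels $j$ with $\lambda_j\le\sqrt K$, of which there are at most $N$.

Let $V_j(k)$ count the indices $i$ with $k_i=0$ and $|\langle X_i,F_j(k)\rangle|>\lambda_j$. As in sample compression arguments [17], the vector $F_j(k)\in T$ is independent of the rows with $k_i=0$. Given the other rows, each such index is counted independently, with probability at most $L_0\lambda_j^{-4}$. With $\rho_j=e2^j$, this gives
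$$\mathbb E\rho_j^{V_j(k)}\le\exp(L_0m\rho_j\lambda_j^{-4}).$$

Multiply by $(2\lambda_j)^{-4\|k\|_1}$, sum over $k$ using (7), and apply Markov's inequality. With probability at least $1-N^{-\zeta-1}$, for all $j$ and $k$,
$$V_j(k)\log\rho_j\le(L_0+1)m\rho_j\lambda_j^{-4}+4\|k\|_1\log(2\lambda_j)+(\zeta+2)\log N.$$
We have $\log\rho_j\ge1$ and $\log(2\lambda_j)\le\log\rho_j+\log\lambda_0\le\lambda_0\log\rho_j$. Hence
$$V_j(k)\le C\Big(m2^j\lambda_j^{-4}+\lambda_0\|k\|_1+\frac{\lambda_0\log N}{\log(2\lambda_j)}\Big).$$

By Lemma 5, at most $\|k^{(j)}\|_1+V_j(k^{(j)})$ indices satisfy $|f_i|>2\lambda_j$. Split the sum in (8) according to the ranges $2\lambda_j<|f_i|\le4\lambda_j$. It is at most
$$16\sum_j\lambda_j^2\big(\|k^{(j)}\|_1+V_j(k^{(j)})\big)\le C\Big(\frac m{\lambda_0^2}+\lambda_0D+\lambda_0\frac{K\log N}{\log(2K)}\Big).$$
Now $K\log N/\log(2K)\le2D$, and $\lambda_0D\le\lambda_0^2D=m/\lambda_0^2=\sqrt{mD}$. This proves (8).

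For fixed $\mathbf x$, the variables $f_i^2\mathbf 1_{\{|f_i|\le2\lambda_0\}}$ are bounded by $4\lambda_0^2$ and have variance at most $L_0$. Their means differ from $\mathbb Ef_i^2$ by at most $L_0/\lambda_0^2$. By Bernstein's inequality, their sum is within $C\sqrt{mD}$ of $\sum_i\mathbb Ef_i^2$, except with probability $2e^{-(\zeta+6)D}$.

Choose a $1/4$-net of the unit sphere in each $K$-dimensional coordinate subspace, with at most $\binom NK9^K\le e^{4D}$ points in all. The union bound over these points costs at most $N^{-\zeta}/2$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. Together with (8), this proves (i). ∎

**Proof of Lemma 3(ii):** Put $t_j=2^j\gamma$ and $\lambda_j=\gamma t_j$ for $0\le j\le J$, where $J$ is the largest index with $t_J\le\sqrt K$. Define
$$\phi_j(y)=\min(y^2,4t_j^2)-\min(y^2,t_j^2).$$
This function is $4t_j$-Lipschitz, takes values in $[0,3t_j^2]$, and vanishes on $[-t_j,t_j]$. If $|y|\le\sqrt K$ and $|y_j-y|\le\lambda_j$ for all $j$, then
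$$\Big|y^2-\sum_j\phi_j(y_j)\Big|\le\gamma^2+\sum_{j:\,t_j<2|y|}4\gamma t_j^2\le\gamma^2+22\gamma y^2.\tag{9}$$

Draw two independent copies of each row. Use independent fair coins to decide which copy is $X_i$ and which is $X_i'$. Condition on the $2m'$ drawn rows and apply Lemma 5 to them, so that $F_j(k)$ does not depend on the coins.

For fixed $j$ and $k$, put $\alpha_i=\phi_j(\langle X_i,F_j(k)\rangle)$, and define $\alpha_i'$ in the same way from $X_i'$. The sums $\alpha_i+\alpha_i'$ do not depend on the coins. Since $(\alpha_i-\alpha_i')^2\le3t_j^2(\alpha_i+\alpha_i')$, averaging over the coins gives
$$\mathbb E\exp\Big(\frac\gamma{t_j^2}\sum_i\big[\pm(\alpha_i-\alpha_i')-2\gamma(\alpha_i+\alpha_i')\big]\Big)\le1.$$

Use (7) in dimension $2m'$, with $\beta=\gamma^2/K$, and apply Markov's inequality. Except with probability $2(J+1)e^{-\beta m}$, for all $j$ and $k$,
$$\Big|\sum_i(\alpha_i-\alpha_i')\Big|\le2\gamma\sum_i(\alpha_i+\alpha_i')+\frac{t_j^2}\gamma\big(\|k\|_1\log(1/\beta)+9\beta m\big).$$
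Take $k=k^{(j)}$ and sum over $j$. The last terms contribute at most $16\gamma^{-3}D\log(1/\beta)+12\gamma m\le C\gamma m$.

Write $S=\sum_i\langle X_i,\mathbf x\rangle^2$ and $S'=\sum_i\langle X_i',\mathbf x\rangle^2$. By (9), $|S-S'|\le25\gamma(S+S')+C\gamma m$. Since $\gamma\le1/100$, it follows that
$$|S-S'|\le C_1\gamma(S'+m)\qquad\text{for all }\mathbf x\in T.\tag{10}$$

Finally, suppose that $\mathrm{dev}>(4C_1+1)\gamma m$, and choose a witness $\mathbf x$ depending only on the $X_i$. Given the $X_i$, the variable $S'$ has mean at most $2m$ and variance at most $2Km$. By Chebyshev's inequality, it is within $\gamma m$ of its mean with probability at least $1/2$. In that event (10) fails. Hence
$$\Pr\big[\mathrm{dev}>(4C_1+1)\gamma m\big]\le4(J+1)e^{-\gamma^2m/K}\le N^{-\zeta}.\qquad∎$$
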